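\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}

\title{Near-Minimal Neural Network Preimage Bounds\\ from Polynomially Many Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling methods can describe the preimage of a neural network by axis-aligned boxes, but their guarantees deteriorate exponentially with the input dimension $N$. The coverage theorem for \texttt{RF-ProVe} also assumes that the preimage is itself a union of boxes, and it does not bound the size of the solution. We remove these three limitations. For an arbitrary network, suppose that some $k$ disjoint boxes inside the preimage have total volume at least $V$. Our method, \texttt{MW-Cover}, returns $O(k\log(1/\epsilon))$ boxes that cover preimage volume $(1-\epsilon)V$, with at most an $\epsilon$-fraction of false positives. It makes $\poly(N,k,1/V,1/\epsilon)$ non-adaptive network evaluations and runs in time $\poly(N)\exp(\widetilde O(w^2/\epsilon))$, where $w=\Theta(\log(k/(\epsilon V)))$. Under the randomized Exponential Time Hypothesis, neither the power of $w$ nor the power of $1/\epsilon$ in this exponent can be lowered.
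\end{abstract}

\section{Introduction}

A counterexample shows that a deep neural network (DNN) can violate a safety property. To repair the network, or to keep a controller away from the violation, one needs to know the whole set of inputs on which the property holds or fails. This set is a preimage of the network, and a short list of axis-aligned boxes is a convenient way to describe it. Exact computation is \#P-hard \citep{counting}, which has led to sound approximations \citep{kotha,premap} and to probabilistic ones \citep{eprove}.

\citet{rfprove} recently proposed \texttt{RF-ProVe}, which collects boxes from the leaves of a random forest and validates them by resampling. Their main theorem concerns a preimage that is exactly a union of disjoint boxes, all of whose sides are at least $\ell\ge3$ times the resolution $\xi$ of the trees. From more than $\xi^{-N}$ samples, it guarantees coverage $(1-2/\ell)^N$. Thus, even for one box, coverage $1-\epsilon$ is guaranteed only after $(N/\epsilon)^N$ samples. The number of boxes returned is studied experimentally.

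We show that the exponential dependence on $N$ can be avoided, for every network, with a solution of nearly minimal size. Our method, \textbf{M}ultiplicative \textbf{W}eights \textbf{Cover} (\texttt{MW-Cover}), rests on the following fact. From a number of random points of an unknown box that does not depend on $N$, and a few more bits of information, one can compute a product distribution on which the network has nearly the same statistics as on the box. There are few enough possibilities for this information that all of them can be tried. The resulting distributions are rounded to boxes, which are then selected greedily.

Our contributions, compared with the earlier guarantee in Table~\ref{tab:cmp}, are the following.
\begin{itemize}
\item We prove that \texttt{MW-Cover} matches the coverage of the best $k$ disjoint boxes up to a factor $1-\epsilon$, using $O(k\log(1/\epsilon))$ boxes and polynomially many evaluations (Theorem~\ref{thm:main}). The boxes it competes with may also overlap, at a cost in time, and may be slightly impure.
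\item We prove that the exponent $w^2/\epsilon$ of its running time has the best possible powers, assuming the randomized Exponential Time Hypothesis (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & \texttt{RF-ProVe} & \texttt{MW-Cover}\\
\midrule
Preimage & disjoint boxes with sides $\ge\ell\xi$ & arbitrary\\
Coverage & $(1-2/\ell)^N$ & $(1-\epsilon)\times$ that of $k$ disjoint boxes\\
Evaluations & more than $\xi^{-N}$ & $\poly(N,k,1/V,1/\epsilon)$\\
Boxes returned & no bound in terms of $k$ & $O(k\log(1/\epsilon))$\\
Time & more than $\xi^{-N}$ & $\poly(N)\exp(\widetilde O(w^2/\epsilon))$\\
\bottomrule
\end{tabular}
\caption{Guarantees at constant confidence and false-positive fraction $\epsilon$.}
\label{tab:cmp}
\end{table}

\section{Preliminaries and Related Work}

After rescaling, the input region is $\X=[0,1]^N$. The network and the output property together define a Borel function $f:\X\to\{0,1\}$, whose preimage is $\Gamma=f^{-1}(1)$. A \emph{box} is a product $B=\prod_a B_a$ of subintervals of $[0,1]$, and $|B_a|$ is the length of $B_a$. We write $\E_B$ for the average over $B$, and $\E_\pi$ and $\Var_\pi$ for the mean and variance under a density $\pi$. The uniform density on $[0,1]$ is written $1$. We put $\langle u,v\rangle=\int uv$ and $\KL(\rho\|\pi)=\int\rho\ln(\rho/\pi)$. An arithmetic operation, a uniform random number and an evaluation of $f$ each cost one unit of time.

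\subsection{Compact Probabilistic Preimage Bounds}

We study the problem posed by \citet{rfprove}, with boxes as the polytopes.

\begin{definition}[Probabilistic Approximate AllDNN-Verification]\label{def:problem}
\phantom{a}

\textbf{Input}: $f$, a coverage $c\in(0,1]$, and $\epsilon,\delta\in(0,1)$.

\textbf{Output}: boxes whose union $S$ satisfies, with probability at least $1-\delta$,
\[
\Vol(S\cap\Gamma)\ge c\Vol(\Gamma)\qquad\text{and}\qquad \Vol(S\setminus\Gamma)\le\epsilon\Vol(S).
\]
\end{definition}

The closest result to ours is their coverage theorem, described above. Its error bound is obtained by adding the bounds for individual boxes, a step that needs care when the returned boxes overlap. We bound the error of the union directly. Tree-guided subdivision has since also been combined with sound verification of the cells \citep{hulls}. We know of no method for Definition~\ref{def:problem} with a guarantee of near-minimal size in time polynomial in $N$.

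In learning theory, a polynomial sample bound alone is classical, and so is the use of greedy set cover for unions of boxes \citep{behw}. That algorithm, however, enumerates a number of boxes exponential in $N$. \citet{bk} learn disjoint unions of discrete boxes from queries in polynomial time, but their hypothesis is an automaton, and the target must belong to the class. The learners of \citet{jackson} for DNF and of \citet{as} for unions of low-dimensional boxes do not return unions of boxes either. The same is true of the recent agnostic DNF learner of \citet{gheorghiu}. \citet{black} study the query complexity of box partitions in which each box has its own label, information that a network does not supply.

On the Boolean cube, hypotheses made of subcubes can be found in quasipolynomial time \citep{verbeurgt}, and faster for decision trees \citep{blqt}. These algorithms use the fact that a subcube of volume $e^{-w}$ fixes only $O(w)$ coordinates. A real box of volume $1/2$ can constrain all $N$ coordinates, each by a small amount. This is the main difficulty here, and Section~\ref{sec:lower} shows that it changes the complexity of the problem.

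We borrow several techniques. Trying all possibilities for a small sample from the optimum is the exhaustive sampling of \citet{akk}. Multiplicative updates analyzed by relative entropy are standard \citep{ahk}. Our update direction is the integrand in the formula of \citet{owen} for Shapley values. The quantity $w^2/\epsilon$ has a counterpart, for down-closed set families, in the fingerprint size of the container lemma of \citet{cs}.

\section{MW-Cover: Boxes from Product Densities}

The inputs are an integer $k\ge1$, a volume $V\in(0,1]$, an overlap bound $\kappa\in[1,k]$, and $\epsilon,\delta\in(0,1/2]$. Disjoint boxes correspond to $\kappa=1$. Set
\[
\eta=\frac{\epsilon}{3000\ln(1/\epsilon)},\qquad
\alpha=\frac{\eta}{\kappa},\qquad
w=\ln\frac{k}{\eta V},\qquad
L=\lceil120k\ln(1/\epsilon)\rceil .
\]
Then $\eta\le\epsilon/2000$, $w\ge8$, $\alpha\ge e^{-w}$ and $w=\Theta(\log(k/(\epsilon V)))$. Algorithm~\ref{alg} adds one box per iteration. We describe its two components next.

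\begin{algorithm}[t]
\caption{\texttt{MW-Cover}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $f,k,V,\kappa,\epsilon,\delta$. \quad\textbf{Output:} at most $L$ boxes, with union $S$.
\STATE $S\gets\emptyset$
\FOR{$L$ iterations}
\STATE $\psi_1\gets\mathbf 1_{\Gamma\setminus S}$, \ $\psi_2\gets1-f$, \ $\mathcal A\gets\emptyset$
\FOR{$\lceil3\ln(2L/\delta)\rceil$ independent repetitions}
\FOR{$\pi$ in $\texttt{ListDensities}(\psi_1,\psi_2)$}
\STATE draw $\lceil120k/(\epsilon V)\rceil$ level boxes of $\pi$ and add all their slabs to $\mathcal A$
\ENDFOR
\ENDFOR
\STATE from one fresh uniform sample, estimate $\int_A\psi_1$ and $\int_A\psi_2$ for all $A\in\mathcal A$ to within $\eta V/k$, with total failure probability at most $\delta/(2L)$\label{line:est}
\STATE discard each $A$ whose estimate of $\int_A\psi_2$ exceeds $11\eta V/k$
\STATE add to $S$ the remaining box, if any, with the largest estimate of $\int_A\psi_1$
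\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Listing Product Densities}

Let $q$ be the least power of two that is at least $16(N+w^2)e^w/\alpha$, and put
\begin{gather*}
Q=\lceil18w^2/\alpha\rceil,\qquad T=\lceil512w/\alpha\rceil,\qquad \iota=1/(10NT),\\
m=\lceil e^w\ln(8T+8)\rceil,\qquad n=\lceil e^{2w+4}\iota^{-2}\ln(2Nq/\iota)\rceil .
\end{gather*}
Divide $[0,1]$ into $q$ equal \emph{cells}. An interval is \emph{aligned} if it is a union of cells. A \emph{step density} is a density constant on each cell. It is \emph{unimodal about} $s$ if it is nondecreasing up to the cell of $s$ and nonincreasing from there on. Let $\mathcal T=\{0,1/Q,\dots,1-1/Q\}$.

\paragraph{The data.}
\texttt{ListDensities} draws pools $P_0,\dots,P_T$ of $m$ uniform points each. For every $r\ge1$, $z\in P_r$, $t\in\mathcal T$, coordinate $a$ and cell $C$, it draws $n$ independent pairs $(Y,Y')$ and evaluates $f(Y')$. Here $Y$ is uniform in $\X$. To obtain $Y'$ from $Y$, overwrite each coordinate $b$ by $z_b$ independently with probability $t$, and then redraw coordinate $a$ uniformly in $C$. The procedure makes no other evaluations.

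\paragraph{One run.}
A run is directed by a bit string, the \emph{advice}, in which a positive integer $j$ takes $O(\log 2j)$ bits. The advice first names an anchor $x\in P_0$ and an integer $\Lambda\in[0,w+2]$. The run maintains a product $\pi=\prod_a\pi_a$ of step densities and a set $F$ of \emph{free} coordinates. Initially $\pi\equiv1$ and $F=\{1,\dots,N\}$. The free marginals always lie in the polytope
\[
\mathcal C_F=\Big\{(\rho_a)_{a\in F}:\ \rho_a\text{ is a step density unimodal about }x_a,\ \ \sum_{a\in F}(\rho_a(x_a)-1)\le\Lambda\Big\}.
\]
In round $r=1,\dots,T$, the advice either stops the run or names $\psi\in\{\psi_1,\psi_2\}$, $t\in\mathcal T$, $z\in P_r$ and a step $\lambda=\pm2^{-j}$ with $3\le j\le3w$. The round then has three steps.
\begin{enumerate}
\item \emph{Estimate.} For each $a$, define $\hat h_a$ on each cell $C$ as the average of $\pi(Y)\psi(Y')$ over the pairs drawn for $(r,z,t,a,C)$, clipped to $[0,1]$.
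\item \emph{Fix.} Rank the free coordinates by decreasing $\Var_1\hat h_a$, breaking ties by index. The advice names a set $D\subseteq F$ by ranks, and an aligned interval for each $a\in D$. Make $\pi_a$ uniform on that interval, and remove $D$ from $F$.
\item \emph{Update.} For $a\in F$, let $\tilde\pi_a\propto\pi_ae^{\lambda\hat h_a}$. Let $\pi^*$ minimize $\sum_{a\in F}\KL(\pi^*_a\|\tilde\pi_a)$ over $\mathcal C_F$. Compute $\pi'\in\mathcal C_F$ that is pointwise within $\iota$ of $\pi^*$, and set $\pi_a=(\pi'_a+\iota)/(1+\iota)$ for $a\in F$.
\end{enumerate}
The new marginals lie in $\mathcal C_F$, because this set is convex and contains the uniform densities. Step 3 minimizes a strongly convex function over an explicit polytope in at most $Nq$ variables, so it takes polynomial time \citep{gls}. A run therefore takes time $\poly(N,e^w)$.

\texttt{ListDensities} performs a run for every well-formed advice string of length at most $C_0w^2(1/\alpha+\log w)$, always on the same data, and returns the final densities. The absolute constant $C_0$ comes from the proof of Lemma~\ref{lem:list}.

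\subsection{Rounding to Boxes}

Let $\pi$ be a product of unimodal step densities. Draw $\theta_1,\dots,\theta_N$ independently and uniformly from $(0,1]$. The \emph{level box}
\[
A=\prod_a\{s:\pi_a(s)\ge\theta_a\|\pi_a\|_\infty\}
\]
has aligned intervals as sides, and it contains a point $y$ with probability $\pi(y)/\|\pi\|_\infty$. Hence, for every bounded function $\chi$,
\begin{equation}\label{eq:level}
\E\int_A\chi=\frac{\E_\pi\chi}{\|\pi\|_\infty}.
\end{equation}
A \emph{slab} of $A$ is obtained by replacing its first side with an aligned subinterval. There are at most $q^2$ slabs.

\subsection{Theoretical Guarantees}

We first recall three standard facts about relative entropy.

\begin{lemma}\label{lem:facts}
The following hold for step densities.
\begin{enumerate}
\item[(a)] $H(\rho,\pi)=\|\sqrt\rho-\sqrt\pi\|_2$ satisfies $H(\rho,\pi)^2\le\KL(\rho\|\pi)$.
\item[(b)] If $\pi>0$, $0\le h\le1$, $|\lambda|\le1$ and $\tilde\pi\propto\pi e^{\lambda h}$, then
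\[
\KL(\rho\|\pi)-\KL(\rho\|\tilde\pi)\ge\lambda\langle\rho-\pi,h\rangle-\lambda^2\Var_\pi h.
\]
\item[(c)] In step 3, every $\rho\in\mathcal C_F$ satisfies $\sum_{a\in F}\KL(\rho_a\|\pi^*_a)\le\sum_{a\in F}\KL(\rho_a\|\tilde\pi_a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), Jensen's inequality gives $\KL(\rho\|\pi)\ge-2\ln\int\sqrt{\rho\pi}\ge2-2\int\sqrt{\rho\pi}$. For (b), center $h$ under $\pi$. The left side is $\lambda\E_\rho h-\ln\E_\pi e^{\lambda h}$, and $e^u\le1+u+u^2$ for $|u|\le1$. Part (c) follows from the Pythagorean inequality for projections onto convex sets \citep{csiszar}, with a tuple of densities viewed as one distribution on pairs (coordinate, cell).
\end{proof}

The next lemma shows that one sample from an unknown product density gives an update direction whose total variance does not grow with $N$. Let $\pi$ and $\beta$ be products of step densities, let $\psi:\X\to[0,1]$, and put
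\begin{equation}\label{eq:G}
G(t)=\int\psi(y)\prod_a\big((1-t)\pi_a(y_a)+t\beta_a(y_a)\big)\,dy .
\end{equation}
Given $z\in\X$ and $t\in[0,1)$, let $X$ have independent coordinates, where $X_b$ equals $z_b$ with probability $t$ and is otherwise drawn from $\pi_b$. Let $\bar h_a(s)$ be the mean of $\psi(X)$ after coordinate $a$ is set to $s$. Let $h_a$ be $\bar h_a$ averaged over each cell. Before clipping, step 1 is an unbiased estimate of $h_a$.

\begin{lemma}[One Sample Gives a Direction]\label{lem:dir}
For every $z$ we have $\sum_a\Var_{\pi_a}h_a\le1/(1-t)$. If $z$ is drawn from $\beta$, then
\[
\E_z\sum_a\langle\beta_a-\pi_a,h_a\rangle=G'(t)
\qquad\text{and}\qquad
\E_z\sum_a\Var_{\pi_a}h_a\le\frac{G(t)}{1-t}.
\]
\end{lemma}
\begin{proof}
When $z$ is drawn from $\beta$, the point $X$ has the product density that appears in \eqref{eq:G}. Averaging over cells does not change inner products with step functions. The identity is therefore the product rule for $G'$.

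Now fix $z$. The variables $\bar h_a(X_a)=\E[\psi(X)\mid X_a]$, once centered, are projections of the centered $\psi(X)$ onto mutually orthogonal subspaces. By Bessel's inequality,
\[
\sum_a\Var\bar h_a(X_a)\le\Var\psi(X)\le\E\psi(X)\le1 .
\]
The law of $X_a$ is at least $(1-t)\pi_a$ as a measure, so
\[
\Var\bar h_a(X_a)\ge(1-t)\Var_{\pi_a}\bar h_a\ge(1-t)\Var_{\pi_a}h_a .
\]
Both variance bounds follow, since the mean of $\E\psi(X)$ over $z$ is $G(t)$.
\end{proof}

Call two numbers $p,p'\in[0,1]$ \emph{close} if $|\sqrt{p+\alpha}-\sqrt{p'+\alpha}|\le3\sqrt\alpha$. Close numbers satisfy $p'\le2p+19\alpha$ and $p\le2p'+19\alpha$.

\begin{lemma}\label{lem:time}
If $\sum_a\|\beta_a-\pi_a\|_1\le6w$ and $\E_\pi\psi$ is not close to $\E_\beta\psi$, then some $t\in\mathcal T$ satisfies
\[
|G'(t)|\ge\sqrt{\frac{\alpha(G(t)+\alpha)}{1-t}} .
\]
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:G} twice gives $|G''|\le36w^2$ on $[0,1]$. Suppose that no $t$ works. By Taylor's theorem, for each $t\in\mathcal T$,
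\[
\Big|\sqrt{G(t+1/Q)+\alpha}-\sqrt{G(t)+\alpha}\Big|
\le\frac{|G(t+1/Q)-G(t)|}{\sqrt{G(t)+\alpha}}
\le\frac{\sqrt\alpha}{Q\sqrt{1-t}}+\frac{18w^2}{Q^2\sqrt\alpha}.
\]
The first terms sum to $\sqrt\alpha\sum_{j=1}^Q(Qj)^{-1/2}\le2\sqrt\alpha$, and the second terms sum to at most $\sqrt\alpha$. So $G(0)$ and $G(1)$ are close, a contradiction.
\end{proof}

\begin{lemma}[Every Large Box Is Represented]\label{lem:list}
Fix $\psi_1,\psi_2:\X\to[0,1]$ and a box $B$ with $\Vol(B)\ge e^{-w}$. With probability at least $1/2$, \texttt{ListDensities} returns a product $\pi$ of unimodal step densities such that $\|\pi\|_\infty\le e^2/\Vol(B)$ and
\[
\tfrac12\E_B\psi_i-10\alpha\le\E_\pi\psi_i\le2\E_B\psi_i+21\alpha\qquad(i=1,2).
\]
\end{lemma}
\begin{proof}
We describe advice that depends on $B$. We then show that, with probability at least $1/2$, it succeeds and is short.

\emph{Aligning the box.}
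Call a coordinate \emph{heavy} if $\ln(1/|B_a|)>1/w$, and \emph{light} otherwise. There are at most $w^2$ heavy coordinates. Round each heavy side outward to multiples of the largest $2^{-j}\le\alpha|B_a|/(8w^2)$, noting that $2^j\le q$. Round each light side outward to multiples of $1/q$. The volume grows by a factor of at most
\[
\Big(1+\frac{\alpha}{4w^2}\Big)^{w^2}\Big(1+\frac{\alpha}{8N}\Big)^N\le1+\alpha,
\]
so each $\E_B\psi_i$ changes by at most $\alpha$.

From now on $B$ is the rounded box, with the same heavy and light coordinates. Let $\beta$ be its uniform density and let $w_a=\ln(1/|B_a|)$, so that $\sum_aw_a\le w$. It suffices to obtain $\pi$ with $\|\pi\|_\infty\le e^2/\Vol(B)$ and with $\E_\pi\psi_i$ close to $\E_\beta\psi_i$ for both $i$.

\emph{The advice.}
From each pool, take the first point that lies in $B$. For the analysis, if a pool has no such point, let the run use a fresh uniform point of $B$ with fresh data. Each chosen point then has law $\beta$ and is independent of the earlier rounds. Take
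\[
\Lambda=\Big\lceil\sum_{a\text{ light}}(e^{w_a}-1)\Big\rceil\le\sum_{a\text{ light}}w_a+2 .
\]
The inequality holds because $\sum_{a\text{ light}}w_a^2\le1$. Only heavy coordinates will be fixed, always to the interval $B_a$. Consequently, at all times,
\begin{gather}
\|\pi\|_\infty\le\exp\Big(\Lambda+\sum_{a\notin F}w_a\Big)\le\frac{e^2}{\Vol(B)}\le e^{w+2},\label{eq:sup}\\
\sum_a\|\beta_a-\pi_a\|_1\le\sum_{a\in F}\big(\|\beta_a-1\|_1+\|\pi_a-1\|_1\big)\le2w+2\Lambda\le6w.\notag
\end{gather}

Stop as soon as both pairs of means are close. Otherwise, choose $\psi\in\{\psi_1,\psi_2\}$ for which they are not, and take $t$ from Lemma~\ref{lem:time}. Let $\lambda$ have the sign of $G'(t)$, with $|\lambda|$ the power of two of the form
\[
|\lambda|=\nu\sqrt{\frac{\alpha(1-t)}{G(t)+\alpha}},\qquad \frac1{16}<\nu\le\frac18 .
\]
Then $2^{-3w}\le\alpha/(100w)\le|\lambda|\le1/8$, so this step is allowed. The choices of $\psi$, $t$ and $\lambda$ depend only on the earlier rounds. In step 2, take
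\begin{equation}\label{eq:D}
D=\Big\{a\in F\text{ heavy}:\ \Var_1\hat h_a\ge|B_a|\Big(\frac{\alpha}{16w^2}\Big)^2\Big\}.
\end{equation}

\emph{The potential.}
Let $\rho_a=\beta_a$ for light $a$, and $\rho_a=1$ for heavy $a$. Since $x\in B$, the choice of $\Lambda$ gives $(\rho_a)_{a\in F}\in\mathcal C_F$ for every $F$, almost surely. Define
\[
\Phi=\sum_{a\in F}\KL(\rho_a\|\pi_a)+\sum_{a\in F\text{ heavy}}w_a\ \ge0 .
\]
Initially $\Phi=\sum_aw_a\le w$. We claim that each executed round lowers $\Phi$ by at least $\alpha/64$ in conditional expectation. Let $\pi$ be the density at the start of the round, and put
\[
v_a=\Var_{\pi_a}\hat h_a,\qquad g_a=\lambda\langle\beta_a-\pi_a,\hat h_a\rangle-4\lambda^2v_a .
\]
We first bound the decrease, coordinate by coordinate, caused by fixing $D$ and passing to $\tilde\pi$.
\begin{itemize}
\item If $a$ was already fixed, the decrease is $0\ge g_a$, because $\pi_a=\beta_a$.
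\item If $a$ is light, the decrease is at least $g_a$, by Lemma~\ref{lem:facts}(b).
\item If $a$ is heavy and stays free, Lemma~\ref{lem:facts}(b) gives a decrease of at least $g_a-|\lambda\langle\beta_a-1,\hat h_a\rangle|$. By Cauchy--Schwarz and \eqref{eq:D}, the subtracted term is at most
\[
\tfrac18\sqrt{\Var_1\hat h_a/|B_a|}\le\alpha/(128w^2).
\]
\item If $a\in D$, the decrease is $w_a+\KL(1\|\pi_a)$. Write $H=H(\beta_a,\pi_a)$. Center $\hat h_a$ under $\pi_a$ and use
\[
\beta_a-\pi_a=(\sqrt{\beta_a}-\sqrt{\pi_a})^2+2(\sqrt{\beta_a}-\sqrt{\pi_a})\sqrt{\pi_a}
\]
to get $|\langle\beta_a-\pi_a,\hat h_a\rangle|\le H^2+2H\sqrt{v_a}$. Since $2|\lambda|H\sqrt{v_a}\le H^2/4+4\lambda^2v_a$, the triangle inequality and Lemma~\ref{lem:facts}(a) give
\[
g_a\le H^2/2\le H(\beta_a,1)^2+H(1,\pi_a)^2\le w_a+\KL(1\|\pi_a).
\]
\end{itemize}
Passing from $\tilde\pi$ to $\pi^*$ does not raise $\Phi$, by Lemma~\ref{lem:facts}(c). The new marginals are at least $\pi^*_a/(1+\iota)$, so passing to them raises $\Phi$ by at most $N\iota$. Altogether, the round lowers $\Phi$ by at least
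\begin{equation}\label{eq:drop}
\sum_ag_a-\frac{\alpha}{128}-N\iota .
\end{equation}

Let $\zeta=\max_a\|\hat h_a-h_a\|_\infty\le1$. Given the earlier rounds and $z$, Hoeffding's inequality and \eqref{eq:sup} give $\Pr[\zeta>\iota]\le\iota$, and hence $\E\zeta\le2\iota$. Replacing $\hat h_a$ by $h_a$ changes $v_a$ by at most $\zeta$, since both standard deviations are at most $1/2$. It therefore changes $g_a$ by at most $2|\lambda|\zeta+4\lambda^2\zeta\le\zeta$. Lemmas~\ref{lem:dir} and~\ref{lem:time} now give
\[
\E\sum_ag_a\ge\lambda G'(t)-\frac{4\lambda^2G(t)}{1-t}-2N\iota
\ge(\nu-4\nu^2)\alpha-2N\iota\ge\frac{\alpha}{32}-2N\iota .
\]
As $3N\iota\le\alpha/128$, the claim follows from \eqref{eq:drop}.

The expected number of executed rounds is thus at most $64w/\alpha\le T/8$. So the run fails to stop with close means with probability at most $1/8$. Some pool misses $B$ with probability at most $(T+1)\exp(-me^{-w})\le1/8$. Some round has $\zeta>\iota$ with probability at most $T\iota\le1/10$. With probability at least $1/2$, none of these events occurs, and we assume this from now on.

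\emph{The length of the advice.}
The pair $(x,\Lambda)$ and each tuple $(\psi,t,z,\lambda)$ take $O(w)$ bits, for a total of $O(w^2/\alpha)$. It remains to encode the sets $D$. For free $a$,
\[
\Var_1\hat h_a\le\int(\hat h_a-\E_{\pi_a}\hat h_a)^2\le v_a+\int(1-\pi_a)_+\le v_a+\pi_a(x_a)-1 .
\]
By the first statement of Lemma~\ref{lem:dir}, it follows that $\sum_{a\in F}\Var_1\hat h_a\le Q+N\iota+\Lambda\le2Q$. By \eqref{eq:D}, each $a\in D$ therefore has rank at most $2Q(16w^2/\alpha)^2e^{w_a}$. This rank and the dyadic endpoints of $B_a$ take $O(w_a+\log(w/\alpha))$ bits. Each heavy coordinate is named at most once, so the sets $D$ take $O(w+w^2\log(w/\alpha))$ bits in all, plus one terminator per round. The total length is $O(w^2(1/\alpha+\log w))$, which fixes $C_0$. Hence this run is among those performed.
\end{proof}

We can now specify the solutions with which \texttt{MW-Cover} competes.

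\begin{definition}[Reference Cover]\label{def:ref}
Boxes $B^1,\dots,B^k$ with union $U$ form a \emph{reference cover} if
\[
\Vol(U)\ge V,\qquad \sum_j\Vol(B^j)\le\kappa\Vol(U),\qquad \sum_j\Vol(B^j\setminus\Gamma)\le\eta\Vol(U).
\]
\end{definition}

Any $k$ boxes inside $\Gamma$ whose union has volume at least $V$ qualify with $\kappa=k$, and with $\kappa=1$ if they are disjoint. Nothing is assumed about the rest of $\Gamma$.

\begin{theorem}[Guarantees of \texttt{MW-Cover}]\label{thm:main}
Let $f$ be any Borel function that has a reference cover. \texttt{MW-Cover} returns at most $\lceil120k\ln(1/\epsilon)\rceil$ boxes, and with probability at least $1-\delta$ their union $S$ satisfies
\[
\Vol(S\cap\Gamma)\ge(1-\epsilon)V\qquad\text{and}\qquad\Vol(S\setminus\Gamma)\le\epsilon\Vol(S).
\]
It evaluates $f$ at $\poly(N,k,1/V,1/\epsilon)\log(1/\delta)$ points, all of which can be chosen in advance. Its running time is
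\[
\poly(N,\log(1/\delta))\cdot\exp\Big(O\Big(w^2\Big(\frac{\kappa}{\epsilon}\log\frac1\epsilon+\log w\Big)\Big)\Big).
\]
\end{theorem}
\begin{proof}
Consider an iteration at the start of which the deficit $\phi=1-\Vol(S\cap\Gamma)/V$ exceeds $\epsilon$. Put $d=\phi V/(60k)$. We first show that each repetition, with probability at least $1/3$, adds to $\mathcal A$ a box $A'$ with
\begin{equation}\label{eq:good}
\int_{A'}\psi_1\ge d\qquad\text{and}\qquad\int_{A'}\psi_2\le10\eta V/k .
\end{equation}

Let $\mu=\phi/(200\eta)$ and $\chi=\psi_1-\mu\psi_2$, and define
\[
s_j=\frac12\int_{B^j}\psi_1-2\mu\int_{B^j}\psi_2-(10+21\mu)\alpha\Vol(B^j).
\]
By Definition~\ref{def:ref},
\[
\sum_j\int_{B^j}\psi_1\ge\int_U\psi_1\ge(1-\eta)\Vol(U)-(1-\phi)V\ge(\phi-\eta)\Vol(U).
\]
Using $\alpha\kappa=\eta\le\phi/2000$, we obtain
\[
\sum_js_j\ge\Big(\frac\phi2-\frac{21}{2}\eta-23\mu\eta\Big)\Vol(U)\ge\frac{\phi V}{4}.
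\]
Fix $j$ with $s_j\ge\phi V/(4k)$. Then $\Vol(B^j)\ge2s_j\ge e^{-w}$. By Lemma~\ref{lem:list}, with probability at least $1/2$ the list contains $\pi$ with $\E_\pi\chi\ge s_j/\Vol(B^j)$ and $\|\pi\|_\infty\le e^2/\Vol(B^j)$. By \eqref{eq:level}, a level box $A$ of this $\pi$ satisfies $\E\int_A\chi\ge e^{-2}s_j\ge2d$. Since $\int_A\chi\le1$, we have $\int_A\chi\ge d$ with probability at least $d$. At least $2/d$ level boxes are drawn, so one of them has this property with probability at least $1-e^{-2}$.

Such a box has $\int_A\psi_1\ge d$ and $\int_A\psi_2\le\mu^{-1}\int_A\psi_1$. A slab one cell wide has volume at most $1/q\le d$. Sweep along the first coordinate, cut whenever the $\psi_1$-mass since the last cut reaches $d$, and merge the remainder into the last piece. This partitions $A$ into slabs with $\psi_1$-mass in $[d,3d]$. By averaging, one of them has $\psi_2$-mass at most $3d/\mu=10\eta V/k$. This gives \eqref{eq:good} with probability at least $(1-e^{-2})/2>1/3$.

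All repetitions of an iteration fail with probability at most $\delta/(2L)$. Hence, with probability at least $1-\delta$, all estimates in line~\ref{line:est} are accurate, and every iteration with $\phi>\epsilon$ has a candidate satisfying \eqref{eq:good}. Assume this event.

\emph{Coverage.} The candidate in \eqref{eq:good} is not discarded. The selected box therefore adds preimage volume at least $d-2\eta V/k\ge\phi V/(120k)$. The deficit never increases, and while it exceeds $\epsilon$ it is multiplied by at most $1-1/(120k)$ in each iteration. After $L$ iterations it is at most $\epsilon$.

\emph{Error.} Every selected box has volume at most $12\eta V/k$ outside $\Gamma$. Since $L\le122k\ln(1/\epsilon)$ and $\Vol(S)\ge V/2$,
\[
\Vol(S\setminus\Gamma)\le1464\,\eta V\ln(1/\epsilon)\le\epsilon V/2\le\epsilon\Vol(S).
\]

\emph{Cost.} A call to \texttt{ListDensities} makes $TmQNqn=\poly(N,e^w)$ evaluations, and $e^w=k/(\eta V)$. The number of candidates in an iteration is at most a number
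\[
M=\poly(N)\log(1/\delta)\exp\big(O(w^2(1/\alpha+\log w))\big)
\]
that is known in advance. By Hoeffding's inequality, line~\ref{line:est} needs $O(e^{2w}\log(LM/\delta))$ points. A value of $\psi_1$ or $\psi_2$ is computed from one value of $f$ and the current boxes, and no evaluation point depends on $f$. The stated bounds follow.
\end{proof}

\begin{corollary}\label{cor}
Let $p=\Vol(\Gamma)>0$, and suppose that some $k$ disjoint boxes inside $\Gamma$ cover a fraction $c$ of it. Given $k$ and $c$, the problem of Definition~\ref{def:problem} can be solved with coverage $(1-\epsilon)c$, error $\epsilon$ and $O(k\log(1/\epsilon))$ boxes. With the same confidence, the cost is that of Theorem~\ref{thm:main} with $\kappa=1$ and $V=cp$. In particular, if $\Gamma$ is a union of $k$ disjoint boxes, the coverage is $1-\epsilon$, whatever their side lengths.
\end{corollary}
\begin{proof}
The stopping rule of \citet{dklr} estimates a Bernoulli mean $p$ to relative error $\epsilon/4$, with confidence $1-\delta/4$, from $O(\log(1/\delta)/(p\epsilon^2))$ samples. It stops after a prescribed number of successes, so by the Chernoff bound this sample bound also holds with probability $1-\delta/4$. Rescaling the estimate gives $V\in[(1-\epsilon/2)cp,\,cp]$. Apply Theorem~\ref{thm:main} with $\epsilon/2$ and $\delta/2$.
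\end{proof}

Some dependence on $1/V$ is unavoidable for a black-box method, since $\Gamma$ may be any one of $\lfloor1/V\rfloor$ disjoint boxes of volume $V$.

When $N$ is small, a simpler list can replace \texttt{ListDensities}. Round every side of $B$ outward to multiples of the largest $2^{-j}\le\alpha|B_a|/(8N)$. The resulting box is described by $O(w+N\log(N/\alpha))$ bits, and its uniform density satisfies the conclusion of Lemma~\ref{lem:list}. Listing all such boxes gives Theorem~\ref{thm:main} with time $(k/V)^{O(1)}(N/\epsilon)^{O(N)}$ at constant confidence, and the number of evaluations stays polynomial. For comparison, let $\Gamma$ consist of $k$ disjoint boxes with shortest side $\gamma$, so that $k/p\le\gamma^{-N}$. The bound $(1-2/\ell)^N\ge1-\epsilon$ requires $\ell\ge N/\epsilon$, and hence $\xi^{-N}\ge(N/(\epsilon\gamma))^N$. With the faster of the two lists, our time is thus at most polynomial in the sample size that the earlier theorem requires.

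\section{Optimality of the Running Time}\label{sec:lower}

The randomized Exponential Time Hypothesis (ETH) states that, for some $s>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{sn})$. We use a standard consequence. It follows from the sparsification lemma \citep{ipz}, the PCP theorem with quasilinear size \citep{dinur}, and the usual reduction with three vertices per clause.

\begin{lemma}\label{lem:eth}
Assume randomized ETH. There is a constant $\sigma\in(0,1/12)$ such that, for every $\tau>0$, no bounded-error algorithm running in time $\exp(O(N^{1-\tau}))$ distinguishes $N$-vertex graphs with an independent set of size $N/3$ from those with no independent set larger than $(1/3-3\sigma)N$.
\end{lemma}

\begin{theorem}[Optimality of the Exponent]\label{thm:lower}
Assume randomized ETH, and let $e_1,e_2\ge0$ with $e_1<2$ or $e_2<1$. No algorithm achieves the coverage and error of Theorem~\ref{thm:main} with $O(k\log(1/\epsilon))$ boxes in time $\poly(N)\exp(O(w^{e_1}\epsilon^{-e_2}))$. This holds even if $k=\kappa=1$, $\delta=1/3$, the reference box lies inside $\Gamma$, and $f$ is given explicitly as a ReLU network of polynomial size.
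\end{theorem}
\begin{proof}
Suppose that such an algorithm exists and returns at most $K=O(\log(1/\epsilon))$ boxes when $k=1$. Take a graph on $N$ vertices, with $N$ large. If $e_1<2$, let $W=\lfloor\sqrt N\rfloor$ and let $\epsilon$ be a sufficiently small constant. Otherwise, let $W=\lceil\ln N\rceil$ and $\epsilon=1/N$. In both cases $\theta=W/N$ tends to $0$, and
\begin{equation}\label{eq:choice}
\ln(2K)=o(W),\qquad K\epsilon<\frac{\sigma^3W^2}{2N},\qquad W^2\le N .
\end{equation}

Let $f(y)=1$ exactly when
\[
\frac12-\sum_{\text{edges }ab}\operatorname{ReLU}\big(\theta-\max(y_a,y_b)\big)\ge\frac12 .
\]
This is a thresholded ReLU network, and it accepts exactly when $\{a:y_a<\theta\}$ is an independent set. Run the algorithm with $V=(1-\theta)^{2N/3}$, and stop it if it exceeds its time bound. Since $w=O(W)$, this takes time $\exp(O(N^{1-\tau}))$ for some $\tau>0$.

Let $A$ be the largest box returned, and let $J=\{a:|A_a|\ge1-(1-\sigma)\theta\}$. Delete from $J$ the endpoints of a maximal matching of the subgraph it induces. What remains is an independent set. Accept if its size exceeds $(1/3-3\sigma)N$, and reject in all other cases. A graph with no such set is never accepted.

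Now suppose that the graph has an independent set of size $N/3$. Requiring $y_a\ge\theta$ for all vertices outside it gives a box of volume $V$ inside $\Gamma$. So the algorithm succeeds with probability at least $2/3$, and then
\[
\Vol(A)\ge\frac{\Vol(S)}{K}\ge\frac{V}{2K},\qquad \Vol(A\setminus\Gamma)\le K\epsilon\Vol(A).
\]
The first bound gives
\[
(N-|J|)(1-\sigma)\theta\le\sum_a(1-|A_a|)\le\ln\frac{2K}{V}=\Big(\frac23+o(1)\Big)N\theta .
\]
Since $\frac{2}{3(1-\sigma)}<\frac23+\sigma$, we get $|J|\ge(1/3-\sigma)N$.

For a uniform point $y$ of $A$, the events $y_a<\theta$ are independent, and each has probability at least $\sigma\theta$ when $a\in J$. If the matching had at least $\sigma N$ edges, then
\[
\frac{\Vol(A\setminus\Gamma)}{\Vol(A)}\ge1-(1-\sigma^2\theta^2)^{\sigma N}\ge\frac{\sigma^3W^2}{2N},
\]
contrary to \eqref{eq:choice}. Hence fewer than $2\sigma N$ vertices are deleted, and the graph is accepted. This contradicts Lemma~\ref{lem:eth}.
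\end{proof}

The choice $W=\lfloor\sqrt N\rfloor$ also excludes time $N^{O(w)}$ at a small constant $\epsilon$. On the Boolean cube, that much time suffices to enumerate all subcubes of volume at least $e^{-w}$. Under the same hypothesis, real boxes are therefore harder to find than subcubes.

\section{Discussion}

For every network, polynomially many evaluations suffice to match the coverage of the best $k$ disjoint boxes up to a factor $1-\epsilon$, with $O(k\log(1/\epsilon))$ boxes and error $\epsilon$. The computation is polynomial in the dimension and, for fixed $\epsilon$, quasipolynomial in $k/V$. Our results are theoretical: the constants are large, we report no experiments, and we do not claim that \texttt{MW-Cover} outperforms \texttt{RF-ProVe} on current benchmarks.

Two questions remain. The hard networks of Theorem~\ref{thm:lower} have preimages that extend far beyond the reference box, so a faster algorithm may exist when the preimage is exactly a union of few disjoint boxes. We also do not know whether the overlap $\kappa$ must appear linearly in the exponent.

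\end{document}
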